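# Provably Competitive Tracking Control of Fully Actuated Lagrangian Systems at Their Actuation Limits: Polytopes Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a robot operates at its actuation limits, the desired trajectory may be infeasible, and guarantees of arbitrarily accurate tracking no longer apply. We ask how much accuracy is then lost by not having a model. We consider smooth, fully actuated Lagrangian systems with a smooth bounded reference, an arbitrary disturbance, and a compact convex torque set. The benchmark is any input chosen with perfect knowledge of the dynamics and of the future. If the torque set is a polytope, a model-free controller keeps the position and velocity error below a constant multiple of the sum of the benchmark error, the sensor noise, and the sampling period. This holds for all time if the benchmark leaves a torque reserve proportional to that sum. For small errors on finite horizons, it holds with no reserve. Conversely, in every dimension, if the torque set is not a polytope, then no causal controller has such a guarantee. For joint-wise limits, the constant of the model-free controller can be exponential in the number of joints, whereas a controller that learns the inertia matrix online attains a polynomial constant. Finally, if only positions are measured and scored, and the benchmark leaves a reserve $\gamma$, then the best ratio for polytopes and small errors is of order $1/\gamma$.

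## I. Introduction

Short cycle times and heavy payloads drive robots to the point where their actuators saturate. A widely studied way to keep robots accurate is to learn the unknown part of the dynamics and to cover the remaining error with robust feedback. Helwa, Heins and Schoellig [1] use Gaussian processes (GPs) to bound the uncertainty of a Lagrangian system. They prove that, with high probability, the ultimate tracking error can be made as small as desired. Their proof lets the torque be as large as necessary, and they leave actuation limits as an open problem.

With limits, the goal itself has to change. If the uncertainty is large, no admissible input follows the reference, and a user who does not know the dynamics cannot tell whether this is the case. The natural goal is to be as accurate as the actuators allow on the robot at hand. This goal also measures the value of learning, since no learned model can beat an input designed with exact knowledge of the dynamics and of all future disturbances.

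In this paper, we determine when this goal can be reached up to a constant factor. We treat smooth, fully actuated systems with $N$ joints, smooth bounded references, and a compact convex torque set $U$. Let $E$ be the peak position and velocity error of a benchmark input.

1. If $U$ is a polytope, a model-free controller has error $O(E+\text{noise}+\text{sampling period})$ for all time, provided the benchmark leaves a torque reserve of that same order (Theorem V.1). For small errors on finite horizons, no reserve is needed (Corollary V.2).
2. If $U$ is not a polytope, no causal controller has either guarantee, even with exact, continuous measurements (Theorem VI.2).
3. If $U$ is a box, learning the inertia matrix makes the constant in Theorem V.1 polynomial in $N$ and in the condition number of the inertia. For the model-free controller, it can be exponential in $N$ (Theorem VI.4).
4. For position errors alone, a polytope $U$, and a benchmark with reserve $\gamma$ and error $O(\gamma^2)$, the best ratio is of order $1/\gamma$ (Theorems V.3 and VI.5).

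Section II reviews earlier work, and Section III states the problem. Section IV introduces the controllers, and Section V proves their guarantees. Section VI proves the lower bounds, and Section VII concludes.

*Notation and Basic Definitions:* We write $\|\cdot\|$ for the Euclidean or induced norm, $\|\cdot\|_F$ for the Frobenius norm, $\bar B_\gamma(v)$ for a closed ball, and $\mathbf 1_i$ for the $i$-th coordinate vector. A *polytope* is the convex hull of finitely many points, and a *box* is a product of intervals. The support function of a compact set $S$ is $h_S(n)=\max_{v\in S}n^\top v$, and $S[n]$ is the set of maximizers. The vector $n$ *exposes* $v$ if $S[n]=\{v\}$.

## II. Related Work

Besides [1], GP-based tracking guarantees include ultimate bounds for Euler–Lagrange systems [2] and errors that vanish as the data become dense [3]. These results do not restrict the input.

Model-free designs with saturation usually assume an inequality that guarantees enough torque, as in [4] and, recently, [5]. In [6], any saturation level is allowed, and the error funnel widens while the input saturates. The funnel is proved to stay bounded when the level is large enough. Anti-windup design [7] uses a model to recover the unconstrained response. None of these works compares the error with the smallest one attainable on the same plant. Such comparisons are made in competitive control for linear systems with quadratic costs [8]. Giving the online algorithm slightly more resources than the benchmark is an idea from scheduling [9].

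The closest mathematical results come from other areas. In [10], subgradient flows of convex functions with finitely many linear pieces are shown to have bounded sensitivity to the integral of a perturbation. Related results are the perceptron cycling theorem [11] and the Lipschitz continuity of polyhedral Skorokhod maps [12]. For constant inertia, our Lemma IV.1 is essentially contained in this line of work. In [13], examples show that bounded sensitivity can fail for other convex functions. Rote [14] shows that a planar pursuer with noisy observations can be made to fall arbitrarily far behind an equally fast evader. This is the disc case of the game in Section VI, and the evader's two-way fork comes from that setting.

To our knowledge, the following points are new. First, we obtain instance-wise tracking guarantees under saturation for nonlinear systems with unknown, varying inertia. Second, our converse covers every non-polytopic convex body and every causal controller, rather than one set or one vector field. Third, we obtain a polynomial constant by learning. The update is a perceptron step [15], used in the spirit of recursive aim inequalities [16] and consistent model chasing [17]. Fourth, we find the order of the ratio for position errors. That part uses finite differences as in [18], with a step chosen by a rule of Lepskii's type [19].

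## III. Problem Statement

Consider
$$M(q)\ddot q+C(q,\dot q)\dot q+g(q)=u+d(t),\qquad u(t)\in U, \tag{1}$$
where $q\in\mathbb R^N$. The functions $M$, $C$ and $g$ are smooth and unknown, and $M$ is positive definite. The disturbance $d$ is unknown and only locally integrable. The set $U$ is known, compact and convex. It has diameter $D$ and contains a ball $\bar B_r(u_0)$ with $r>0$. The reference $q_d$ is smooth, and $q_d,\dot q_d,\ddot q_d$ are bounded.

Let $\tilde q=q-q_d$ and $s=\dot{\tilde q}+\tilde q$. As in [1], the tracking error is $e=(\tilde q,\dot{\tilde q})$. From (1),
$$\frac{d}{dt}\big(M(q)s\big)=u+d(t)+F(t,e), \tag{2}$$
where $F=\dot Ms+M(\dot{\tilde q}-\ddot q_d)-C\dot q-g$.

**Assumption III.1.** There are $\kappa,L\ge1$ such that, for all $t$ and throughout the tube $\|e\|\le1$:

- $M(q)\in\mathcal M:=\{X=X^\top: I\preceq X\preceq\kappa I\}$ and $\|\dot M\|\le L$;
- $M$ is $L$-Lipschitz in $q$, and $F$ is $L$-Lipschitz in $e$.

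By compactness, this holds for every system above after a choice of the unit of torque. The constants do not depend on $d$.

An *instance* consists of such a system, a reference, a disturbance and an initial state. Define $U_\gamma=\{v:\bar B_\gamma(v)\subset U\}$, which is empty for $\gamma>D/2$. By convexity,
$$u\in U,\quad 0\le\gamma\le r\quad\Longrightarrow\quad u+\frac\gamma r(u_0-u)\in U_\gamma . \tag{3}$$
We say that *accuracy $E$ is achievable with reserve $\gamma$* if some measurable input $u^*(t)\in U_{\gamma(t)}$ gives $\|e^*(t)\|\le E(t)$ on the same instance. Here $E$ and $\gamma$ may be constants or functions of time. Starred symbols refer to this benchmark, which need not be causal.

Our controllers measure $e$ at the times $t_k=kT$, with error at most $\sigma$, and hold $u=u_k\in U$ on $[t_k,t_{k+1})$. The objectives are:

- **(O1) Competitive accuracy:** On each instance, the error is bounded by a constant times the achievable error, plus terms for noise and sampling.
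- **(O2) No model:** The controller does not know $M$, $C$, $g$, $d$, $E$ or $\sigma$, and the reference need not be feasible.
- **(O3) Scalability:** For joint-wise limits, the constant is polynomial in $N$ and $\kappa$.
- **(O4) Position accuracy:** A guarantee remains when only positions are measured and scored.

## IV. Methodology

Subtracting (2) for the benchmark from (2) for the robot removes $d$. What remains is a pursuit problem: the robot has to follow the benchmark, and the benchmark's own tracking error acts as measurement noise. We first solve this problem.

Let $M(t)\in\mathcal M$ be $L$-Lipschitz on a bounded time interval starting at $0$. Let $\nu(t)\ge DT$ be nondecreasing and Lipschitz. Suppose that an absolutely continuous signal $z$ and samples $s_k$ satisfy
$$\begin{gathered}\dot z=u-v,\qquad v(t)\in U_{\chi\nu(t)},\qquad \|z(0)\|\le\nu(0),\\ \|M(t_k)s_k-z(t_k)\|\le\nu(t_k).\end{gathered} \tag{4}$$
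A rule that computes $u_k\in U$ from $s_0,\dots,s_k$ *has constants* $(G,\chi)$ if (4) always implies
$$\|M(t)^{-1}z(t)\|\le G\nu(t). \tag{5}$$
We will often use two consequences of (4):
$$\|\dot z\|\le D,\qquad T\chi\nu\le DT\le\nu. \tag{6}$$

Our design has three parts.

***(i) Vertex Rule:*** If $U$ is a polytope, let $u_k$ be any vertex that minimizes $s_k^\top u$ over $U$. For a box, this is the classical sliding-mode relay. It has no parameters.

**Lemma IV.1.** The vertex rule has constants $(G,LG)$, where $G$ depends only on $U$ and $\kappa$.

*Proof.* Call a subspace a *flat* if it is spanned by edge directions of $U$, and include $\{0\}$. There are finitely many flats. Let $\omega>0$ be the least distance from a unit edge direction to a flat that does not contain it. Define
$$c_0=0,\qquad c_{j+1}=c_j+\frac{\kappa(4+\sqrt{c_j})^2}{\omega^2},\qquad G=2\sqrt{1+c_N}.$$
Let $|\cdot|_t$ and $\operatorname{dist}_t$ refer to the inner product $\langle a,b\rangle_t=a^\top M(t)^{-1}b$. Then $\|a\|/\sqrt\kappa\le|a|_t\le\|a\|$ and $\|M^{-1}a\|\le|a|_t$. Consider
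$$V(t)=\max_{W\text{ flat}}\left\{\frac{\operatorname{dist}_t(z,W)^2}{\nu^2}+c_{\dim W}\right\}.$$
We show that $V$ does not increase while $|z|_t\le G\nu$. Since $|z|_t^2/\nu^2\le V$ and $V(0)\le1+c_N$, this gives $|z|_t\le G\nu/2$ throughout, and hence (5).

Let $t\in[t_k,t_{k+1})$. By (4) and (6),
$$\|M(t)^{-1}z(t)-s_k\|\le DT+LTG\nu+\nu\le3\nu .$$
Every unit edge direction $a$ leaving $u_k$ satisfies $a^\top s_k\ge0$. Therefore $\langle z,a\rangle_t\ge-3\nu$.

Let $W$ attain the maximum in $V$, let $j=\dim W$, and let $\zeta$ be the component of $z$ orthogonal to $W$ in $\langle\cdot,\cdot\rangle_t$. Comparing $W$ with $\{0\}$ gives $|z-\zeta|_t^2\le c_j\nu^2$. Thus
$$\langle\zeta,a\rangle_t\ge-(3+\sqrt{c_j})\nu. \tag{7}$$
If $a\in W$, then $\langle\zeta,a\rangle_t=0$. Otherwise, comparing $W$ with the flat $W+\mathbb Ra$ gives
$$\frac{\langle\zeta,a\rangle_t^2}{\operatorname{dist}_t(a,W)^2}\ge(c_{j+1}-c_j)\nu^2 .$$
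Then $|\langle\zeta,a\rangle_t|\ge(4+\sqrt{c_j})\nu$, and (7) forces the sign to be positive.

Put $n=M^{-1}\zeta$. We have shown that $n^\top a\ge0$ for every edge leaving $u_k$. Hence $u_k$ minimizes $n^\top u$ over $U$, and $n^\top(u_k-v)\le-\chi\nu\|n\|$. Since $\|n\|\le G\nu$ and $\chi=LG$, for almost every $t$,
$$\frac{d}{dt}\operatorname{dist}_t(z,W)^2=2n^\top\dot z-n^\top\dot Mn\le-2\chi\nu\|n\|+L\|n\|^2\le0 .$$
Finally, $\nu$ is nondecreasing, and almost everywhere $\dot V$ equals the derivative of a maximizing term. ∎

***(ii) Learning Rule:*** Let $U=\prod_i[\underline u_i,\overline u_i]$. If $M$ were known, switching on the entries of $Ms$ would decouple the joints. Ordinary regression cannot identify $M$ here, because $d$ can imitate a change of inertia. We therefore update an estimate only when it has failed to contain the error. The rule uses the bounds $\kappa$ and $L$, and the constants
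$$\alpha=\frac1{4\sqrt N},\qquad \delta=\frac{\alpha^2}{N\kappa^2},\qquad\theta=\frac\delta{15}.$$

The rule works in epochs. Epoch $n$ begins at a sampling time $\tau_n$, with an estimate $\hat M_n\in\mathcal M$ and an anchor $b_n$ equal to the current sample. Initially, $\tau_0=0$ and $\hat M_0=I$. Within the epoch, define
$$b(t)=\exp\big(-5L(t-\tau_n)\big)\,b_n,\qquad y_k=s_k-b(t_k).$$
While $\|y_k\|\le\theta\|b_n\|$, joint $i$ receives $\underline u_i$ if $(\hat M_ny_k)_i>0$, and $\overline u_i$ otherwise. At the first sample $k$ with $\|y_k\|>\theta\|b_n\|$:

1. Choose $f\in\{\pm\mathbf 1_1,\dots,\pm\mathbf 1_N\}$ to maximize $f^\top\hat M_ny_k$.
2. Let $j<k$ be the last sample of the epoch with $f^\top\hat M_ny_j\le0$, and put $\Delta=y_k-y_j$. Such a sample exists because $y=0$ at $\tau_n$.
3. Start epoch $n+1$ at $t_k$ with
$$\hat M_{n+1}=\Pi\big(\hat M_n-\alpha f\Delta^\top/\|\Delta\|\big). \tag{8}$$

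Here $\Pi$ is the Frobenius projection onto $\mathcal M$, which symmetrizes a matrix and clips its eigenvalues.

**Lemma IV.2.** Let $\beta=3/(\alpha\theta)=2880N^{5/2}\kappa^2$. The learning rule has constants $G=7\beta$ and $\chi=36\kappa L\beta$.

*Proof.* Let $P_n=\|\hat M_n-M(\tau_n)\|_F^2/(N\kappa^2)\in[0,1]$. We prove by induction that
$$\|b_n\|\exp(P_n)\le6\beta\nu(\tau_n). \tag{9}$$
This holds for $n=0$, since $\|b_0\|\le2\nu(0)$.

Assume (9). During epoch $n$, we have $\|\frac d{dt}(Mb)\|\le6\kappa L\|b_n\|\le\chi\nu$. Hence $\tilde z=z-Mb$ satisfies
$$\dot{\tilde z}=u-\tilde v,\qquad\tilde v\in U,\qquad\|M(t_l)y_l-\tilde z(t_l)\|\le\nu(t_l). \tag{10}$$
Suppose the epoch ends at sample $k$. Write $\tau=t_k-\tau_n$ and $\nu=\nu(t_k)$. By (6) and (10),
$$\|y_k-y_{k-1}\|\le2\nu+DT+LT\|y_{k-1}\|\le4\nu.$$
Consequently,
$$\|b_{n+1}\|\le\big(\exp(-5L\tau)+\theta\big)\|b_n\|+4\nu. \tag{11}$$
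If $\|b_n\|\le\beta\nu$, then $\|b_{n+1}\|\le2\beta\nu$, and (9) holds for $n+1$.

Now let $\|b_n\|>\beta\nu$. Then $3\nu<\alpha\|y_k\|$ and $4\nu\le\theta\|b_n\|$. Put $\ell=\min(2,5L\tau)$. Since $2\exp(2)\theta\le\delta$, (11) gives $\|b_{n+1}\|\le\exp(\delta-\ell)\|b_n\|$. It remains to show that
$$P_{n+1}\le P_n+\ell-\delta. \tag{12}$$
This is immediate if $\ell=2$, so let $\ell=5L\tau$. On $\mathcal M\times\mathcal M$, the function $\|X-Y\|_F^2/(N\kappa^2)$ is $(2/\sqrt N)$-Lipschitz in each argument for the Frobenius norm. The change of $M$ during the epoch therefore adds at most $2L\tau$ to $P_n$. For the update (8), there are two cases.

If $L\tau>\alpha$, the update adds at most $2\alpha\le2L\tau$. Also $\delta\le L\tau$, so (12) follows.

If $L\tau\le\alpha$, we show that the update improves the estimate. On $[t_{j+1},t_k)$, the applied input minimizes $f^\top u$ over $U$. By (10), $f^\top(\tilde z(t_k)-\tilde z(t_j))\le DT\le\nu$. Thus
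$$f^\top M(t_k)\Delta\le3\nu+L\tau\|y_j\|\le2\alpha\|y_k\|.$$
On the other hand, the choices of $f$ and $j$ give
$$f^\top\hat M_n\Delta\ge\|y_k\|/\sqrt N=4\alpha\|y_k\|.$$
Since $\|\Delta\|\le2\|y_k\|$, we obtain $f^\top(\hat M_n-M(t_k))\Delta\ge\alpha\|\Delta\|$. Expanding the square and using that $\Pi$ is nonexpansive, we see that (8) lowers $\|\hat M_n-M(t_k)\|_F^2$ by at least $\alpha^2$. This proves (12), and hence (9).

Every sample now satisfies $\|s_k\|\le6(1+\theta)\beta\nu(t_k)$. For $t\in[t_k,t_{k+1})$, (4) and (6) give $\|z(t)-M(t)s_k\|\le3\nu(t)$. Together these give (5) with $G=7\beta$. ∎

To control (1) with either rule, we take $s_k$ to be the measured value of $s(t_k)$.

***(iii) Position-Only Controller:*** Let $\hat x_k$ be the measured value of $\tilde q(t_k)$, and set $\hat x_k=0$ for $k<0$. The parameters are $\gamma,c,K>0$ and an integer $m\ge2$. For each *scale* $w\in\{T,mT,m^2T,\dots\}$, define
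$$\lambda_w=\frac{c\gamma}{w},\qquad \hat v_k^w=\frac{\hat x_k-\hat x_{k-w/T}}{w}.$$
The scale $w$ is permanently *rejected* at the first sample with
$$\|\hat v_k^w\|+\lambda_w\|\hat x_k\|>Kw. \tag{13}$$
At any time, only finitely many scales have been rejected. The controller takes the smallest scale $w$ above all rejected ones and applies the vertex rule to $s_k=\hat v_k^w+\lambda_w\hat x_k$.

## V. Theoretical Guarantees

We now return to the robot. The first theorem addresses (O1)–(O3).

**Theorem V.1.** Suppose Assumption III.1 holds. Use the vertex rule with a polytope $U$, or the learning rule with a box $U$. With the constants $(G,\chi)$ of that rule, set
$$R=5\kappa(G+1),\qquad\Gamma=2\kappa\chi+L(R+1)+RD.$$
Let $E(t)$ be nondecreasing and locally Lipschitz, and put $\mathcal E(t)=E(t)+\sigma+DT$. If accuracy $E$ is achievable with reserve $\Gamma\mathcal E$ on $[0,H)$, where $H\le\infty$, then
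$$\|e(t)\|\le R\,\mathcal E(t)\qquad\text{for all }t\in[0,H).$$
The ratio $R$ depends only on $U$ and $\kappa$. For the learning rule, $R=O(N^{5/2}\kappa^3)$ and $\Gamma=O(N^{5/2}\kappa^4(L+D))$.

*Proof.* A reserve is at most $D/2$, so $R\mathcal E\le1/2$. Initially, $\|e\|\le E<R\mathcal E$. As long as $\|e\|\le R\mathcal E$, both trajectories lie in the tube. Define
$$z=M(q)s-M(q^*)s^*,\qquad\nu=2\kappa\mathcal E.$$
Then $z(0)=0$, and at each sample,
$$\|M(q)s_k-z\|\le\sqrt2\kappa(\sigma+E)\le\nu.$$
By (2), $\dot z=u-v$ with $v=u^*+F(t,e^*)-F(t,e)$. Since $\|v-u^*\|\le L(R+1)\mathcal E$, we have $v\in U_{\chi\nu}$. Thus (4) holds.

By (5), $\|s\|\le(G+1)\nu$. The equation $\dot{\tilde q}=-\tilde q+s$ then gives $\|\tilde q\|\le(G+1)\nu$ and $\|\dot{\tilde q}\|\le2(G+1)\nu$. Hence
$$\|e\|\le2\sqrt5\,\kappa(G+1)\mathcal E<R\mathcal E.$$
By continuity, the solution exists and satisfies the bound on all of $[0,H)$. ∎

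On a finite horizon, the benchmark may use exactly the same torques as the controller.

**Corollary V.2.** For either controller in Theorem V.1, there are $\Lambda,\epsilon_0>0$, depending only on $U,\kappa,L$, with the following property. Suppose a constant accuracy $E$ is achievable with zero reserve on $[0,H)$. Put $\mathcal E_0=E+\sigma+DT$, and assume $\mathcal E_0\exp(\Lambda H)\le\epsilon_0$. Then
$$\|e(t)\|\le2R\exp(\Lambda t)\,\mathcal E_0\qquad\text{on }[0,H).$$

*Proof.* Take $\epsilon_0=\min(1/4,r/(2\Gamma))$. Apply (3) to $u^*$ with $\gamma(t)=2\Gamma\mathcal E_0\exp(\Lambda t)\le r$, and let $e^\circ$ be the error under the new input. In the tube, the map $e\mapsto(\tilde q,M(q)s)$ is uniformly bi-Lipschitz. By (2), there is $\Lambda_0=\Lambda_0(\kappa,L)$ such that
$$\|e^\circ(t)-e^*(t)\|\le\Lambda_0\int_0^t\Big(\|e^\circ-e^*\|+\frac{D\gamma}{r}\Big)d\tau .$$
For $\Lambda=\Lambda_0(1+2\Gamma D/r)$, Grönwall's inequality gives $\|e^\circ-e^*\|\le\mathcal E_0\exp(\Lambda t)$. In particular, $e^\circ$ stays in the tube. Now apply Theorem V.1 to the new input, with accuracy $E+\mathcal E_0\exp(\Lambda t)$. ∎

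**Remark V.1.** The benchmark may be the input produced by any learning-based controller. Under the stated conditions, no model can improve on the error by more than a constant factor, apart from the noise and sampling terms. If the robot starts on a reference that is feasible with some positive reserve, then $E=0$. The error is then at most $R(\sigma+DT)$ once $\sigma$ and $T$ are small.

**Remark V.2.** Some reserve is necessary on an infinite horizon. Take $\ddot q=q+u+d$ with $U=[-1,1]$, $q_d=0$ and zero initial state, and let $d=0$ on a short initial interval. Choose $u^*\equiv1$ or $u^*\equiv-1$ so that it differs from the controller's input on that interval. Afterwards, choose $d$ to bring the benchmark to rest. The benchmark error is arbitrarily small. However, $x=q-q^*$ satisfies $\ddot x=x+u-u^*$ with a nonzero forcing of one sign, so it diverges.

We now turn to (O4). Here the benchmark's velocity error need not be comparable to its position error.

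**Theorem V.3.** Suppose Assumption III.1 holds and $U$ is a polytope. There are constants $c,K,m,\epsilon_1,R'$, depending only on $U,\kappa,L$, such that the following holds for every $\gamma>0$. Suppose that an input with values in $U_\gamma$ gives $\|\tilde q^*\|\le E$ and $\|\dot{\tilde q}^*\|\le1/4$ for all $t\ge0$. If $E+\sigma+T^2\le\epsilon_1\gamma^2$, then the position-only controller ensures
$$\|\tilde q(t)\|\le\frac{R'}{\gamma}\,(E+\sigma+T^2)\qquad\text{for all }t\ge0.$$

*Proof.* Put $w_0=\sqrt{E+\sigma+T^2}$, $x=q-q^*$, and $\xi=s-M(q)^{-1}M(q^*)s^*$. Extend $x$ and $\xi$ by zero to $t<0$. Then $\|\hat x_k-x(t_k)\|\le w_0^2$ for all $k$. By (2), there is $C_0=C_0(U,\kappa,L)$ such that, in the tube,
$$\|\xi-\dot x\|\le C_0\|x\|,\qquad\|\dot\xi\|\le C_0. \tag{14}$$
With $(G,\chi)$ from Lemma IV.1, define
$$\begin{gathered}C_1=2+3C_0,\qquad C_2=\kappa(C_1+1)+D,\qquad C_3=GC_2+C_0,\\ K=8C_3+3,\qquad m=\lceil3K+4C_1\rceil,\qquad c=\min\Big(\frac1D,\frac1{16\kappa C_3}\Big).\end{gathered}$$
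Note that $\lambda_w\le1/w$. Choose $\epsilon_1$ so small that $E\le1/4$ and every $w\le m^2w_0$ satisfies
$$\lambda_w\ge m,\qquad mw\le\tfrac14,\qquad(8LC_3+\chi C_2)w\le\gamma/2. \tag{15}$$

For a scale $w\in[w_0,m^2w_0]$, let $\Phi_w=\|\dot x\|+\lambda_w\|x\|$. As long as $\Phi_w\le mw$, the robot is in the tube and $\|x\|\le w$. Averaging $\dot x$ over $[t_k-w,t_k]$ and using (14) then gives
$$\|\xi(t)-\hat v_k^w\|\le C_1w\qquad\text{for }t\in[t_k,t_{k+1}]. \tag{16}$$

In the first part of the proof, we show that if such a scale has not been rejected by sample $k$, then $\Phi_w<mw$ on $[0,t_{k+1}]$. Indeed, while $\Phi_w\le mw$, the failure of (13), together with (14) and (16), gives
$$\|\dot x\|\le(K+C_1+C_0)w.$$
Since $T\le w$, it also gives
$$\lambda_w\|x\|\le Kw+w+(K+C_1+C_0)w.$$
The sum is less than $mw$, and the claim follows by continuity.

In the second part, let $w$ be the scale in $[mw_0,m^2w_0)$. If $w/m$ is never rejected, the first part bounds $\Phi_{w/m}$ for all time. Otherwise, let $t_k$ be its rejection time. The first part gives $\Phi_w\le\Phi_{w/m}\le w$ on $[0,t_k]$.

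Consider the time after $t_k$ during which $\Phi_w\le4C_3w$. For every scale $w'\ge w$, the left side of (13) has so far been at most $(8C_3+3)w'=Kw'$. The controller therefore uses exactly the scale $w$.

Set $z=M(q)(\xi+\lambda_wx)$ and $\nu=C_2w$. By (14) and (16), the initial and measurement conditions in (4) hold, with initial time $t_k$. By (2), $\dot z=u-v$, where
$$\|v-u^*\|\le2L\Phi_w+\kappa\lambda_w\|\dot x\|\le8LC_3w+\gamma/4.$$
Thus $v\in U_{\chi\nu}$ by (15). Lemma IV.1 and (14) give $\|\dot x+\lambda_wx\|\le C_3w$. It follows that $\lambda_w\|x\|\le C_3w$ and $\Phi_w\le3C_3w$. By continuity, this holds for all later times.

In both cases, $\|x\|\le m^5w_0^2/(c\gamma)$. The theorem follows from $\|\tilde q\|\le\|x\|+E$ and $\gamma\le D/2$. ∎

## VI. Impossibility Results

All lower bounds use the plant
$$M\ddot q=u+d(t),\qquad q_d=0,\qquad q(0)=\dot q(0)=0, \tag{17}$$
with constant $M\in\mathcal M$. A *causal controller* is any map from disturbances to measurable inputs in $U$ such that $u$ on $[0,t]$ depends only on $d$ on $[0,t]$. It may know $M$ and $E$, and it may have unlimited memory.

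The following lemma turns a short episode without reserve into a complete instance.

**Lemma VI.1.** Fix $H,\Gamma>0$, and let $E$ be sufficiently small. Suppose $d$ is given on $[0,t']$ with $t'\le HE$, and some input in $U$ gives $\|\dot q^*\|\le E/2$ there. Then $d$ extends to $[0,\infty)$ so that accuracy $E$ is achievable with reserve $\Gamma E$.

*Proof.* Modify the input by (3) with $\gamma=\Gamma E$. This changes the velocity by $O(E^2)$. After $t'$, use the input $u_0$. Take $d=-u_0-M\dot q^*(t')/E$ for a time $E$, and $d=-u_0$ afterwards. The modified benchmark comes to rest, its speed never exceeds $E/2+O(E^2)$, and its position stays $O(E^2)$. ∎

### A. Polytopes Are Necessary

**Theorem VI.2.** Suppose $U$ is not a polytope, and let $M=I$. For all $R,\Gamma>0$, all sufficiently small $E$, and every causal controller, there is a bounded, piecewise constant disturbance such that:

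1. accuracy $E$ is achievable with reserve $\Gamma E$ for all time;
2. the controller has $\|e(t)\|>RE$ for some $t\le1$.

*Proof.* We define a game, show that the controller can survive it forever only if $U$ is a polytope, and then turn a lost game into a disturbance.

*Part 1: The game.* For distinct $v,v'\in U$, put $\tau=1/\|v-v'\|$. In one round, starting from a point $y$, an adversary announces $v$ and $v'$. The controller picks $u\in U$, and the adversary moves to either
$$y+\tau(v-u)\qquad\text{or}\qquad y+\tau(v'-u). \tag{18}$$
Let $\mathcal K_0=\bar B_{R+1}(0)$. Let $\mathcal K_j$ consist of those $y\in\mathcal K_0$ such that, for every pair with $\tau\le j$, some $u\in U$ puts both points (18) in $\mathcal K_{j-1}$. By induction, these sets are compact and nested.

Suppose they are all nonempty. Then $\mathcal K=\bigcap_j\mathcal K_j$ is nonempty and compact. By compactness of $U$, for every $y\in\mathcal K$ and every pair, some $u\in U$ puts both points (18) in $\mathcal K$.

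*Part 2: Local structure of $U$.* Let $n$ expose $v\in U$, and take $y\in\mathcal K[n]$. The condition $y+\tau(v-u)\in\mathcal K$ implies $n^\top(v-u)\le0$, and so $u=v$. The second point in (18) therefore gives
$$y+\frac{v'-v}{\|v'-v\|}\in\mathcal K\qquad\text{for all }v'\in U\setminus\{v\}. \tag{19}$$
Let $\mathcal N(v)=\{n':v\in U[n']\}$ be the normal cone at $v$. By Moreau's decomposition, the distance from a vector $n_0$ to $\mathcal N(v)$ is the positive part of $\sup_{v'}n_0^\top(v'-v)/\|v'-v\|$. Hence (19) and $y\in\mathcal K$ imply
$$\operatorname{dist}(n_0,\mathcal N(v))\le h_{\mathcal K}(n_0)-n_0^\top y.$$
Write $n=n_0+p$. Since $h_{\mathcal K}(n_0+2p)\ge(n_0+2p)^\top y=2h_{\mathcal K}(n)-n_0^\top y$, we obtain
$$\operatorname{dist}(n_0,\mathcal N(v))\le h_{\mathcal K}(n_0)-2h_{\mathcal K}(n_0+p)+h_{\mathcal K}(n_0+2p). \tag{20}$$

Fix $n_0$. A finite convex function $h$ on $\mathbb R^N$ satisfies $h(n_0+p)=h(n_0)+h'(n_0;p)+o(\|p\|)$, where the directional derivative is positively homogeneous in $p$ [20]. The right side of (20) is thus $o(\|p\|)$. So there is an open ball $\mathcal B$ around $n_0$ such that, whenever $n\in\mathcal B$ exposes $v$,
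$$\operatorname{dist}(n_0,\mathcal N(v))\le\tfrac12\|n-n_0\|. \tag{21}$$

Given such $n$ and $v$, let $\bar n$ be the point of $\mathcal N(v)$ closest to $n_0$. For $0<\epsilon\le1$, the vector $(1-\epsilon)\bar n+\epsilon n$ lies in $\mathcal B$ and also exposes $v$. Apply (21) to it and let $\epsilon\to0$. The distance is then at most half of itself, so it is zero. That is, $v\in U[n_0]$.

The exposing vectors are the points of differentiability of $h_U$, and they are dense [20]. By continuity, we conclude that
$$\text{for every }n_0,\qquad h_U=h_{U[n_0]}\ \text{ in a neighborhood of }n_0. \tag{22}$$

*Part 3: Property (22) forces a polytope.* We use induction on the dimension of a compact convex set $U$ satisfying (22). Dimension zero is trivial.

First, every face $S=U[n_0]$ inherits (22). To see this, fix $p$ and let $n_1=n_0+\epsilon p$ with $\epsilon>0$ small. Near $n_1$, we have $h_U=h_S$. Taking subdifferentials gives $U[n_1]=S[n_1]=S[p]$. By (22) at $n_1$, it follows that $h_S=h_{S[p]}$ near $n_1$. Since $n_0^\top u$ is constant on $S$, the same holds near $\epsilon p$, and by homogeneity near $p$.

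Now translate $U$ so that it contains the origin. For each unit vector $n_0$ in its span, the face $U[n_0]$ has lower dimension, and hence is a polytope. Finitely many neighborhoods from (22) cover the unit sphere of the span. Thus $U$ is the convex hull of finitely many polytopes.

This contradicts the hypothesis. Therefore $\mathcal K_J=\emptyset$ for some $J$ that depends only on $U$ and $R$.

*Part 4: The disturbance.* Since $0\notin\mathcal K_J$, the adversary can drive $y$ from $0$ out of $\mathcal K_0$ in at most $J$ rounds, each with $\tau\le J$. We realize this with $y=(\dot q^*-\dot q)/E$.

A round lasts a time $E\tau$. If the benchmark begins it with velocity $a$, apply the constant disturbance
$$d=-\frac{v+v'}2-\frac{a}{E\tau}.$$
This does not depend on whether the benchmark uses $v$ or $v'$ in the round. By causality, neither does the controller's mean input $u\in U$. We may therefore choose the benchmark's input after seeing $u$, and $y$ moves according to (18).

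The benchmark's velocity changes linearly from $a$ to $\pm E\tau(v-v')/2$, so its norm never exceeds $E/2$. Within time $J^2E\le1$, we reach $\|y\|>R+1$, and hence $\|\dot q\|>RE$. Lemma VI.1 completes the instance. ∎

**Corollary VI.3.** Fix $U$, $\kappa$ and $L$. The following statements are equivalent.

1. $U$ is a polytope.
2. There are $R,\Gamma>0$ such that, for every $E>0$, some causal controller ensures $\|e\|\le RE$ for all time on every instance in which accuracy $E$ is achievable with reserve $\Gamma E$.

*Proof.* Use Theorem V.1 with $\sigma=0$ and $T=E/D$ in one direction, and Theorem VI.2 in the other. ∎

**Remark VI.1.** The dichotomy concerns a reserve that vanishes with the error, and the disturbance above varies on the time scale $E$. If the benchmark leaves a fixed reserve $\gamma$, Theorem V.1 can be applied to a polytope lying between $U_{\gamma/2}$ and $U$. The ratio then depends on $\gamma$.

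### B. The Cost of Ignoring the Inertia

**Theorem VI.4.** Let $U=[-1,1]^N$, $\kappa=L=81$, and $\sigma=0$. For every $\Gamma>0$ and all sufficiently small $T$, there is an instance in which accuracy $E=DT$ is achievable with reserve $\Gamma E$, while the vertex rule has
$$\sup_t\|e(t)\|\ge\frac{1.2^N}{24}\,E.$$

*Proof.* Let $Z$ be the lower shift matrix and $Q=(I+Z/2)^2$. Its singular values lie in $[1/4,9/4]$, so $M=\frac{81}{16}(QQ^\top)^{-1}\in\mathcal M$. We choose $u^*$ and a piecewise linear $\dot q^*$ sample by sample, and set $d=M\ddot q^*-u^*$. Then $\xi=\dot q-\dot q^*$ satisfies $\dot\xi=M^{-1}(u-u^*)$.

A *move of joint $i$* adds a multiple of $M^{-1}\mathbf 1_i$ to $\xi$ so that $\xi_i$ reaches a chosen value in $[-E/4,E/4]$. To lower $\xi_i$, first spend one sample with $u^*=u$ bringing $\dot q^*$ to $(E/2)\mathbf 1_i$. Until the target is reached, the $i$-th entry of $s_k$ is at least $E/4-\|q\|$. While this is positive, the rule applies $u_i=-1$. The benchmark copies $u$ in the other joints and uses $u_i^*>-1$ to complete the move. Raising $\xi_i$ is symmetric.

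A fixed finite sequence of moves, with targets proportional to $E$, takes time $O(E)$ and keeps $\|q\|=O(E^2)$. It can therefore be realized when $E$ is small.

In the coordinates $y=4Q^{-1}\xi/E$, a move of joint $i$ is the orthogonal projection onto a hyperplane
$$y_i+y_{i-1}+\tfrac14y_{i-2}=b,\qquad|b|\le1,$$
where $y_0=y_{-1}=0$. Define $\rho_i=1+\rho_{i-1}+\rho_{i-2}/4$ with $\rho_0=\rho_{-1}=0$. We claim that, from any starting point, moves of joints $1,\dots,i$ can bring $(y_1,\dots,y_i)$ arbitrarily close to any point of $\prod_{j\le i}[-\rho_j,\rho_j]$.

This is clear for $i=1$. For the induction step, write the target for $y_i$ as $b-\bar y_{i-1}-\bar y_{i-2}/4$, with $|b|\le1$ and $|\bar y_j|\le\rho_j$. Bring the lower coordinates close to $\bar y$, which leaves $y_i$ unchanged, and then move joint $i$. Up to an arbitrarily small error, this multiplies the distance of $y_i$ from its target by $1-1/\|Q^\top\mathbf 1_i\|^2\in[0,17/33]$. Repeat as often as needed, and finally set the lower coordinates. This proves the claim.

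Since $1.2^2\le1.2+1/4$, we have $\rho_N\ge1.2^{N-1}$. We can thus reach $\|y\|\ge0.8\cdot1.2^{N-1}$, which gives $\|\xi\|\ge1.2^NE/24$. One more sample with $u^*=u$ brings $\dot q^*$ to zero. Lemma VI.1 completes the instance. ∎

### C. Optimality for Position Errors

**Theorem VI.5.** Let $M=I$, $0<\gamma\le r/2$ and $0<E\le1/(4D)$. For every causal controller, there is a disturbance for which an input in $U_\gamma$ gives $\|\tilde q^*\|\le E$ and $\|\dot{\tilde q}^*\|\le1/4$ for all time, while
$$\sup_t\|\tilde q(t)\|\ge\Big(\frac{r^3}{16D^2\gamma}-1\Big)E.$$

*Proof.* Apply (3) to points of $U$ with the largest and smallest first coordinate, obtaining $u^+,u^-\in U_\gamma$. The vector $a=(u^+-u^-)/2$ satisfies $a_1\ge r/2$ and $\|a\|\le D/2$.

Put $\tau=\sqrt{E/D}$, and apply $d=-(u^++u^-)/2$ on $[0,\tau]$. Assume that the controller produces $\dot q_1(\tau)\le0$; the other case is symmetric. Apply $d=-u^+-a$ on $(\tau,2\tau]$, and $d=-u^+$ afterwards.

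The benchmark $u^*\equiv u^+$ has acceleration $a$, then $-a$, and then rests. It therefore meets both accuracy bounds. The difference $x=q_1-q_1^*$ satisfies $\dot x(\tau)\le-r\tau/2$ and $\ddot x\le D\gamma/r$. After time $\tau$, it must decrease by at least
$$\frac{(r\tau/2)^2}{2D\gamma/r}=\frac{r^3E}{8D^2\gamma}.$$
Hence $\sup|x|$ is at least half of this amount, and the claim follows. ∎

## VII. Conclusions

For smooth, fully actuated Lagrangian systems, the shape of the torque set decides how much a perfect model is worth at the actuation limits. Against a benchmark whose reserve vanishes with its error, a constant ratio is attainable exactly for polytopes. For boxes, learning the inertia matrix gives a polynomial ratio where the classical relay can have an exponential one. For position errors alone, the optimal ratio for polytopes and small errors is inversely proportional to the reserve.

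These results are theoretical, and we report no simulations or experiments. The controllers switch between extreme torques, their constants are large, and a good model may still reduce the noise and sampling terms. The exponential lower bound is proved only for the vertex rule. Whether every memoryless controller suffers from it remains open.
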